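# Dual Tracking Method for Linearly Constrained Nonsmooth Nonconvex Optimization: Optimal Block Complexity Without Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Indefinite-kernel SVM and the constrained Lasso with a nonconvex penalty are nonsmooth nonconvex problems whose $N$ blocks are coupled by a constraint $\sum_iA_ix_i=b$. For such problems, Zhao, Zhu and Li proved that a randomized coordinate method reaches expected accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ steps, assuming compactness and uniform metric subregularity. We obtain this rate with neither assumption and with no constraint qualification. Up to an additive logarithmic term, our Nonconvex Dual Tracking (N-DT) method uses $O(rL\Delta\varepsilon^{-2})$ block oracle calls. Here $r=\sum_i(1+\operatorname{rank}A_i)$, $L$ bounds the curvature, $\Delta$ is the initial gap, and the hidden constant is universal. We prove a matching lower bound for deterministic algorithms and every choice of block ranks. For bounded ranks the bound is also optimal among randomized algorithms. A second version of N-DT needs only matrix-vector arithmetic between calls, and it attains the optimal $O(NL\Delta\varepsilon^{-2})$ when the number of constraints is bounded.

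## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb X}\ F(x)=f(x)+g(x)\quad\text{s.t.}\quad Ax=b,\tag{P}$$

where $x=(x_1,\dots,x_N)\in\mathbb R^d$ and $0\ne A=(A_1,\dots,A_N)\in\mathbb R^{n\times d}$. Our *assumptions* are as follows.

- The gradient $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^d$.
- We have $g(x)=\sum_ig_i(x_i)$, where each $g_i+\frac{\rho_g}2\|\cdot\|^2$ is finite and convex.
- The set $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_N$ is closed and convex.
- Problem (P) is feasible, and $\inf_{\mathbb X}F>-\infty$.

Put $L=L_f+\rho_g>0$ and

$$m=\operatorname{rank}A,\qquad r_i=\operatorname{rank}A_i,\qquad r=\sum_{i=1}^N(1+r_i).$$

Then $N+m\le r\le N+\min\{d,Nm\}$.

**Motivations.** Zhao, Zhu & Li (2021) introduced the randomized primal-dual coordinate method N-RPDC for (P), with two applications in view.

*Application 1: SVM with an indefinite kernel.* A nonconvex quadratic is minimized over a box, subject to one equation.

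*Application 2: constrained Lasso with the SCAD or MCP penalty.* A penalized least-squares loss is minimized subject to linear equations, for instance a zero-sum condition.

Their $O(\varepsilon^{-2})$ bound requires a compact $\mathbb X$ and a uniform metric subregularity property, which they verify for piecewise linear-quadratic data. The subregularity modulus enters both the bound and the step sizes. We ask whether any such condition is needed, and what the correct factor in front of $\varepsilon^{-2}$ is.

**Related works.** *Linearly constrained nonconvex optimization.* Zhang & Luo (2020a;b) derive the rate $O(\varepsilon^{-2})$ from a dual error bound when $g=0$ and $\mathbb X$ is polyhedral. Zhang, Pu & Luo (2022) treat smooth convex constraints under Slater's condition and a constant rank condition. Under Slater's condition without an error bound, augmented Lagrangian methods achieve $\tilde O(\varepsilon^{-5/2})$ (Li & Xu, 2020; Dahal et al., 2023).

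*Cutting planes in the dual space.* Xu (2022) obtains $\varepsilon^{-2}$ times a polylogarithmic factor for a bounded number of constraints, assuming a bounded domain and dual regularity. Zuo et al. (2026) solve the subproblems of an exact-penalty method by dual cutting planes, starting each solve from a fixed set. Starting afresh in this way costs a logarithmic factor at every outer step. Fomin & Gasnikov (2026) reuse work between the inner problems of a cutting-plane method for a single saddle-point problem.

*Block methods.* Patrascu & Necoara (2015) handle one linear constraint by random two-block updates. For convex sums whose terms depend on $d_i$ variables, Dong et al. (2022) reach accuracy $\epsilon$ with $\tilde O(\sum_id_i\log(1/\epsilon))$ subgradient calls. They compare inner and outer models to choose a block, and they measure progress by a volume potential. Our model tracker builds on their idea.

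**Main contributions.** We establish three results.

1. Problem (P) can be solved with $O(rL\Delta\varepsilon^{-2})$ block calls, plus an additive logarithmic term (Theorem 4.1(b)). No error bound, compactness or constraint qualification is used.
2. The same holds with $Nm^2\log(2m)$ in place of $r$ for a method with bounded memory and elementary updates (Theorem 4.1(a)). With one constraint this gives order $N\varepsilon^{-2}$, whereas the bound for N-RPDC is of order at least $N^3\varepsilon^{-2}$ (Remark 4.1).
3. The product $rL\Delta\varepsilon^{-2}$ is necessary for deterministic algorithms, even on compact piecewise linear-quadratic instances (Theorem 4.2).

The new ingredient in the upper bounds is that cutting-plane information is kept from one proximal subproblem to the next. We show that the cost of repairing it is paid for by the decrease of the objective.

**Notations.** Norms are Euclidean or spectral unless indicated. We write $\mathcal I_{\mathbb S}$ and $\mathcal N_{\mathbb S}$ for the indicator and the normal cone of $\mathbb S$, and $\operatorname{prox}_H(z)=\arg\min_x\{H(x)+\frac12\|x-z\|^2\}$. Constants in $O(\cdot)$ are universal unless stated otherwise. Arithmetic is exact.

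## 2 Auxiliary Problem and Proposed Algorithm

Set

$$\varphi=f-\tfrac{\rho_g}2\|\cdot\|^2,\qquad h_i=g_i+\tfrac{\rho_g}2\|\cdot\|^2+\mathcal I_{\mathbb X_i},\qquad h(x)=\sum_ih_i(x_i).$$

Then $\nabla\varphi$ is $L$-Lipschitz, $h$ is closed, proper and convex, and $\nabla f+\partial g+\mathcal N_{\mathbb X}=\nabla\varphi+\partial h$. We call $(x,p)\in\mathbb X\times\mathbb R^n$ an *$(\varepsilon,\eta)$-KKT point* if

$$\operatorname{dist}\big(0,\nabla\varphi(x)+\partial h(x)+A^\top p\big)\le\varepsilon,\qquad\|Ax-b\|\le\eta.$$

The data $A,b$ are known. A *block gradient call* returns $\nabla_if(x)$. A *block proximal call* takes $i$, $v$ and any $\alpha>0$, and returns $y=\operatorname{prox}_{\alpha h_i}(v)$ and $h_i(y)$. A Euclidean N-RPDC iteration makes one call of each kind.

### 2.1 The Auxiliary Problem

Fix any $x^0\in\mathbb R^d$ and let

$$F_0=\min\{F(x)+L\|x-x^0\|^2:\ x\in\mathbb X,\ Ax=b\}.$$

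Thus $F_0\le F(x^0)$ if $x^0$ is feasible. The algorithm is given a number $\bar\Delta\ge F_0-\inf_{\mathbb X}F+\varepsilon^2/L$, which may be a crude overestimate. Our auxiliary problem is

$$\min_{x\in\mathbb X}\ \Lambda(x)=F(x)+R\|Ax-b\|,\qquad R=2\bar\Delta/\eta.$$

Define the initial gap and the logarithmic term by

$$\Delta=F_0-\inf_{\mathbb X}\Lambda\ \le\ F_0-\inf_{\mathbb X}F,\qquad \ell=\log\Big(2+\frac{L\bar\Delta}{\varepsilon^2}+\frac{\bar\Delta\|A\|^2}{L\eta^2}\Big).$$

Dividing $F$, $\bar\Delta$, $\varepsilon$ and the multipliers by $L$, **we take $L=1$ in the algorithms, lemmas and proofs.**

Let $\mathbb B=\{p\in\operatorname{range}A:\|p\|\le R\}$, and define

$$\psi(z,p)=\min_x\{h(x)+\tfrac12\|x-z\|^2+\langle p,Ax-b\rangle\},$$
$$\nu(z)=\min_x\{h(x)+\tfrac12\|x-z\|^2+R\|Ax-b\|\}.$$

Denote the minimizers by $x(z,p)$ and $x(z)$. Computing $x(z,p)=\operatorname{prox}_h(z-A^\top p)$ takes $N$ proximal calls. The function $\psi(z,\cdot)$ is concave, and its gradient $Ax(z,p)-b$ is $\|A\|^2$-Lipschitz. Since $b\in\operatorname{range}A$, Fenchel duality gives $\nu(z)=\max_{\mathbb B}\psi(z,\cdot)$. The *dual gap* is

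$$G(z,p)=\nu(z)-\psi(z,p)\ge0\qquad(p\in\mathbb B).$$

### 2.2 Nonconvex Dual Tracking Method

A *tracker* is a procedure with memory. It receives a *request* $(z,\delta)$ and answers with some $p\in\mathbb B$ such that $G(z,p)\le\delta$. Each request after the first is either a *move*, which keeps $\delta$, or a *refinement*, which keeps $z$ and halves $\delta$.

**Algorithm 1 (N-DT).** Let $\tau=\varepsilon/24$ and $\delta_*=\tau^2/2$. Let $\delta_0$ be the smallest number $2^j\delta_*$, $j\in\mathbb N$, that is at least $R\eta+2R^2\|A\|^2$.

1. With $z^0=x^0-\nabla\varphi(x^0)$, send the requests $(z^0,\delta_0),(z^0,\delta_0/2),\dots,(z^0,\delta_*)$.
2. For $k=0,1,\dots$:
   - Set $z^k=x^k-\nabla\varphi(x^k)$ and obtain the answer $p^{k+1}$ to $(z^k,\delta_*)$.
   - Set $x^{k+1}=x(z^k,p^{k+1})$.
   - If $\|x^{k+1}-x^k\|\le10\tau$, go to Step 3.
3. Send refinements at $z^k$ until the accuracy is at most $\eta^2/(8\|A\|^2)$. Output $(x(z^k,p),p)$, where $p$ is the last answer.

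### 2.3 Two Trackers

**Algorithm 2 (ellipsoid tracker).** Maintain $\mathcal E=\{c+Bv:v\in\mathbb R^m,\|v\|\le1\}$, initially equal to $\mathbb B$. After a move of length $s$, multiply $B$ by $2(1+s\sqrt{m/\delta})^2$. To answer $(z,\delta)$, repeat the following round.

1. If $c\notin\mathbb B$, put $a=c$. Otherwise put $a=b-Ax(z,c)$, and answer $c$ if $\|B^\top a\|\le\delta$.
2. With $e=B^\top a/\|B^\top a\|$, update
$$c\leftarrow c-\frac{Be}{2m+2},\qquad B\leftarrow B\Big(\frac{2m+1}{2m+2}ee^\top+\sqrt{\frac{m^2-1/4}{m^2-1}}\,(I-ee^\top)\Big).$$
The term with $I-ee^\top$ is omitted when $m=1$.

This is the shallow-cut update of Yudin and Nemirovski; see Bland et al. (1981).

The second tracker queries one block at a time. *Querying block $i$ at $p$* means computing $y=\operatorname{prox}_{h_i}(z_i-A_i^\top p)$ and storing $y$, $h_i(y)$ and the slope $z_i-A_i^\top p-y\in\partial h_i(y)$.

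Let $\hat h_i$ be the convex envelope of the stored values, equal to $+\infty$ outside the convex hull of the stored points. Let $\check h_i$ be the maximum of the stored affine minorants. These are the classical Dantzig–Wolfe and Kelley models, and $\check h\le h\le\hat h$. A hat or check on $\psi$, $\nu$ or $x(\cdot)$ means that the corresponding model replaces $h$. Put $E(z)=\hat\nu(z)-\check\nu(z)$.

For a request $(z,\delta)$ let $T=\delta/(2r)$. Suppressing $z$, write

$$\psi_i(p)=\min_x\{h_i(x)+\tfrac12\|x-z_i\|^2+\langle p,A_ix\rangle\},$$

and define $\hat\psi_i,\check\psi_i$ likewise. On $\mathbb U_i=\operatorname{range}A_i^\top$, let

$$v_i(u)=\min\{\check h_i(x)+\tfrac12\|x-z_i\|^2:\ x\in u+\ker A_i\},$$
$$w_i(p)=-T\log\Big[(2\pi T)^{-r_i/2}\int_{\mathbb U_i}e^{-(v_i(u)+\langle p,A_iu\rangle)/T}\,du\Big].$$

If $r_i=0$, the integral means evaluation at $0$. All quantities built from the models depend only on stored data.

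**Algorithm 3 (model tracker).** At the first request, query every block at $p=0$. To answer $(z,\delta)$, repeat the following while $E(z)>\delta$.

1. Let $\mathsf P$ have density proportional to $e^{\hat\psi(z,p)/T}$ on $\mathbb B$, and let $\bar p$ be its mean.
2. Let $q$ maximize $\sum_iw_i(p)-\langle p,b\rangle$ over $\mathbb B$. Let $\mathsf P_i$ have density proportional to $e^{-(v_i(u)+\langle q,A_iu\rangle)/T}$ on $\mathbb U_i$, and let $\bar u_i$ be its mean.
3. Query at $\bar p$ a block with the largest score
$$\omega_i=\mathbb E_{\mathsf P}\hat\psi_i-\mathbb E_{\mathsf P_i}v_i-\langle\bar p,A_i\bar u_i\rangle.$$

Then answer with a maximizer $p$ of $\check\psi(z,\cdot)$ over $\mathbb B$. This answer is valid because $\psi(z,p)\ge\check\nu(z)\ge\nu(z)-\delta$.

## 3 Stationarity Measure, Lyapunov Function, and Stability of the Dual Gap

This section collects the estimates behind the main theorem. All proofs are in the Appendix.

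### 3.1 The Stationarity Measure

We use the following elementary property of Moreau envelopes.

**Lemma 3.1 (comparison of envelopes).** *Let $H_1\le H_2$ be closed proper convex functions, and let $M_j(z)=\min_x\{H_j(x)+\frac12\|x-z\|^2\}$. Then*

$$\tfrac12\|\operatorname{prox}_{H_1}(z)-\operatorname{prox}_{H_2}(z)\|^2\le M_2(z)-M_1(z),$$

*and $\sqrt{M_2-M_1}$ is $2^{-1/2}$-Lipschitz.*

In particular, for $p\in\mathbb B$,

$$\|x(z,p)-x(z)\|^2\le2G(z,p),\qquad \sqrt{G(z,p)}\le\sqrt{G(z',p)}+\|z-z'\|/\sqrt2.\tag{1}$$

**Proposition 3.1 (stationarity measure).** *Let $z=x'-\nabla\varphi(x')$, $p\in\mathbb B$ and $x=x(z,p)$. Then*

$$\operatorname{dist}(0,\nabla\varphi(x)+\partial h(x)+A^\top p)\le2\|x-x'\|,$$
$$\|Ax-b\|\le\|Ax(z)-b\|+\|A\|\sqrt{2G(z,p)}.$$

### 3.2 The Lyapunov Function and One-Step Analysis

The penalty $R$ is large, so $\Lambda$ need not decrease along $\{x^k\}$. We evaluate it at the points $y^{k+1}=x(z^k)$, which are never computed.

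**Lemma 3.2 (descent).** *If Algorithm 1 reaches iteration $k$, then*

$$\|Ay^{k+1}-b\|\le\eta/2\qquad\text{and}\qquad\sum_{j<k}\|x^{j+1}-x^j\|^2\le15\Delta.$$

### 3.3 Stability of the Dual Gap and its Consequence

By (1), the sublevel sets of $G(z,\cdot)$ change slowly with $z$, however badly shaped they are. This fact takes the place of an error bound.

Call a sequence of requests $(z^{(j)},\delta_j)_{j=0}^J$ *admissible* if $\delta_0\ge2R^2\|A\|^2$ and $G(z^{(j)},\cdot)\le\delta_0$ on $\mathbb B$ for every $j$. The requests may be chosen adaptively. The *size* of the sequence is

$$Q=1+\sum_{j=1}^J\Big(1+\frac{\|z^{(j)}-z^{(j-1)}\|^2}{\delta_j}\Big).$$

**Lemma 3.3 (ellipsoid tracker).** *Algorithm 2 answers an admissible sequence correctly in $O(m^2\log(2m)\,Q)$ rounds.*

**Lemma 3.4 (model tracker).** *Algorithm 3 answers an admissible sequence with $O(r(Q+\log r))$ block proximal calls.*

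## 4 Convergence and Complexity of N-DT

### 4.1 Upper Bounds

**Theorem 4.1 (complexity without error bounds).** *For every instance of (P) and all $\varepsilon,\eta>0$, N-DT outputs an $(\varepsilon,\eta)$-KKT point. It makes at most $N(1+87L\Delta/\varepsilon^2)$ block gradient calls. The number of block proximal calls is bounded as follows.*

*(a) With the ellipsoid tracker it is*

$$O\Big(Nm^2\log(2m)\Big(\frac{L\Delta}{\varepsilon^2}+\ell\Big)\Big).$$

*The remaining work consists of $O(m^2\log(2m)(L\Delta/\varepsilon^2+\ell))$ rounds. Each takes at most one product with $A$, one with $A^\top$, and $O(d+nm)$ further operations, once a basis of $\operatorname{range}A$ is available.*

*(b) With the model tracker it is*

$$\boxed{\,O\Big(r\Big(\frac{L\Delta}{\varepsilon^2}+\ell+\log r\Big)\Big).}$$

**Corollary 4.1 (convergence rate).** *Run N-DT with $\varepsilon=\eta=2^{-j}$ for $j=0,1,\dots$ and a fixed $\bar\Delta$. After $k$ calls, the latest output has KKT residual $O(1/\sqrt k)$, with a constant depending on the instance. Every cluster point of the output pairs is a KKT point of (P).*

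**Remark 4.1 (comparison with N-RPDC).** The bound in Zhao et al. (2021, Theorem 4.3) is an initial gap times $Nc^2/(c_1\varepsilon^2)$. There $c_1\le1$, and $c$ exceeds the reciprocal of the dual step size, which must be below $1/(2N\|A\|^2)$. With the other constants fixed, that bound is therefore of order at least $N^3\varepsilon^{-2}$. It also grows with the subregularity modulus.

The two initial gaps are comparable at high accuracy. For compact $\mathbb X$, our $\Delta$ tends to $F_0-F^*$ as $\eta\to0$, where $F^*$ is the optimal value of (P). This limit is at most twice their gap when $x^0$ is their initial proximal center. Their Remark 4.2 leaves the removal of compactness open. Theorem 4.1 removes it by means of a different algorithm.

**Remark 4.2 (degenerate instances).** Theorem 4.1 applies even when no exact KKT point exists, as in minimizing $x_2$ over the unit disc subject to $x_1=1$.

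### 4.2 Lower Bounds

**Theorem 4.2 (optimality).** *Fix ranks $r_1,\dots,r_N\ge0$, not all zero, numbers $L,\varepsilon,\eta>0$, and an integer $K\ge1$. Consider instances with these ranks and this $L$, for which $x^0=0$ is feasible and $F(0)-\inf_{\mathbb X}F\le CK\varepsilon^2/L$. Here $C$ is a universal constant.*

*(a) Every deterministic algorithm needs more than $Kr/2$ block proximal calls to output an $(\varepsilon,\eta)$-KKT point of some such instance, even if $f$ is known in advance. In this instance $f$ is quadratic, $g$ is convex and piecewise affine, $\mathbb X$ is a polytope, and $\|A\|=160r^{3/2}L\eta/\varepsilon$.*

*(b) Every randomized algorithm that makes at most $KN/2$ block gradient calls fails with probability at least $3/4$ on some such instance with the same $\|A\|$.*

On these instances one can take $\ell=O(\log(Kr))$, so Theorem 4.1(b) gives $O(r(K+\log r))$ calls in total. Hence the deterministic complexity is $\Theta(rL\Delta\varepsilon^{-2})$ once $L\Delta\varepsilon^{-2}$ exceeds a constant multiple of $\log r$. If the ranks $r_i$ are bounded, then $r=\Theta(N)$ and randomization cannot improve this order. That case includes $N=d$ with arbitrary $A$, and hence both applications.

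**Remark 4.3 (limitations).** Theorem 4.1(b) counts oracle calls only. Between calls, the model tracker optimizes over and integrates growing models. When arithmetic matters and $m$ is small, part (a) is the relevant statement. The lower bound is a worst case over matrices with the given block ranks. We do not know whether randomized algorithms also need a linear dependence on large ranks.

## A Appendix

Subsections A.1–A.4 prove the results of Section 3. Subsections A.5 and A.6 prove those of Section 4.

### A.1 Proofs of Lemma 3.1 and Proposition 3.1

Let $P_j=\operatorname{prox}_{H_j}(z)$. Strong convexity gives

$$M_2(z)\ge H_1(P_2)+\tfrac12\|P_2-z\|^2\ge M_1(z)+\tfrac12\|P_1-P_2\|^2.$$

Since $\nabla M_j(z)=z-P_j$, the difference $D=M_2-M_1$ satisfies $\|\nabla D\|^2\le2D$. Thus $\sqrt{D+t}$ is $2^{-1/2}$-Lipschitz for every $t>0$. Letting $t\downarrow0$ proves the lemma.

For the proposition, note that $z-x\in\partial h(x)+A^\top p$ and $\|\nabla\varphi(x)+z-x\|\le2\|x-x'\|$. The feasibility bound follows from (1). □

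### A.2 Proof of Lemma 3.2

Put $H=h+R\|A\cdot-b\|$, so that $y^{j+1}=\operatorname{prox}_H(z^j)$.

*Step 1: the first iteration.* The point $y^1$ minimizes the 1-strongly convex function

$$\varphi(x^0)+\langle\nabla\varphi(x^0),x-x^0\rangle+\tfrac12\|x-x^0\|^2+H(x).$$

On $\mathbb X$ this function lies between $\Lambda(x)$ and $\Lambda(x)+\|x-x^0\|^2$. If $y$ attains $F_0$, it follows that

$$\Lambda(y^1)+\tfrac12\|y^1-y\|^2\le F_0.$$

Also $\|y-x^0\|^2=F_0-\Lambda(y)\le\Delta$. Hence $\|y^1-x^0\|\le(1+\sqrt2)\sqrt\Delta$.

*Step 2: later iterations.* Let $1\le j\le k$. By (1), $\|x^j-y^j\|\le\tau$. Therefore $z^j=y^j-\nabla\varphi(y^j)+e$ with $\|e\|\le2\tau$. Put $s=\|y^{j+1}-y^j\|$. Adding the subgradient inequality for $z^j-y^{j+1}\in\partial H(y^{j+1})$ to the descent lemma for $\varphi$ yields

$$\Lambda(y^{j+1})\le\Lambda(y^j)-\tfrac12s^2+2\tau s\le\Lambda(y^j)+2\tau^2.$$

If $j<k$, the stopping test failed, so $s\ge0.8\|x^{j+1}-x^j\|>8\tau$. In that case $\Lambda$ decreases by at least $s^2/4\ge\|x^{j+1}-x^j\|^2/7$.

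*Step 3: conclusion.* We obtain $\Lambda(y^{k+1})\le F_0+\varepsilon^2$. Hence $R\|Ay^{k+1}-b\|\le\bar\Delta$, which is the first claim.

In the second claim, the terms with $1\le j<k$ sum to at most $7\Delta$. If $k\ge1$, the first test failed, so $0.9\|x^1-x^0\|\le\|y^1-x^0\|$. This gives $\|x^1-x^0\|^2\le8\Delta$. □

### A.3 Proof of Lemma 3.3

Let $\mathbb S(z,t)=\{p\in\mathbb B:G(z,p)\le t\}$ and choose $p^*\in\mathbb S(z,0)$. At a requested $z$, convexity and admissibility give $\mathbb S(z,t)\supseteq p^*+(t/\delta_0)(\mathbb B-p^*)$ for $t\le\delta_0$. Therefore, with $m$-dimensional volume,

$$\operatorname{vol}\mathbb S(z,t)\ge(t/\delta_0)^m\operatorname{vol}\mathbb B.\tag{2}$$

We show that $\mathcal E\supseteq\mathbb S(z,\delta')$ at all times, where $\delta'=\delta/(2m)$. This holds initially and survives refinements.

*Moves.* Let $z$ move to $z'$, and put $s=\|z'-z\|$ and $\lambda=(1+s\sqrt{m/\delta})^2$. If $p\in\mathbb S(z',\delta')$, then $G(z,p)\le\lambda\delta'$ by (1). Hence $p'=p^*+(p-p^*)/\lambda$ lies in $\mathbb S(z,\delta')\subseteq\mathcal E$. Since

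$$p-c=\lambda(p'-c)-(\lambda-1)(p^*-c),$$

the ellipsoid dilated by $2\lambda$ contains $p$. The dilation raises $\log\operatorname{vol}\mathcal E$ by at most $m(\log(4m)+s^2/\delta)$.

*Answers.* If $c\in\mathbb B$, then $a=\nabla_pG(z,c)$. Thus $G(z,c)\le\langle a,c-p^*\rangle\le\|B^\top a\|$, and every answer is valid.

*Cuts.* Let $p=c+Bv\in\mathbb S(z,\delta')$. If $c\notin\mathbb B$, then $\langle a,p-c\rangle\le0$. If $c\in\mathbb B$ and no answer is given, then

$$\langle a,p-c\rangle\le G(z,p)\le\delta'<\|B^\top a\|/(2m).$$

In both cases $t=\langle e,v\rangle\in[-1,1/(2m)]$. The squared gauge of $p$ in the new ellipsoid is at most

$$\frac{((2m+2)t+1)^2}{(2m+1)^2}+\frac{m^2-1}{m^2-1/4}(1-t^2).$$

This is convex in $t$ and equals $1$ at both endpoints, so $p$ is retained. The cut lowers $\log\operatorname{vol}\mathcal E$ by at least $\frac1{2(m+1)}-\frac3{8(m+1)}=\frac1{8(m+1)}$.

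By (2) and $\delta_0/\delta_J\le2^Q$, the number of cuts is at most

$$8m(m+1)\big(Q\log(4m)+\log(2m\,2^Q)\big).$$

Every other round answers a request. □

### A.4 Proof of Lemma 3.4

We first record two standard facts, in the spirit of Kalai & Vempala (2006) and Grünbaum (1960).

**Lemma A.1.** *Consider a probability density proportional to $e^{-V}$ on $\mathbb R^k$, where $V$ is convex, may take the value $+\infty$, and attains its minimum.*

*(i) $\mathbb EV\le\min V+k$.*

*(ii) If $Y$ is concave and integrable and $\mathbb EY\ge1$, then $\mathbb Ee^{-\max\{Y,0\}}\le e^{-1/4}$.*

*Proof.* (i) Assume $\min V=V(0)=0$. For $0<t<1$ we have $V(tx)\le tV(x)$, so $\int e^{-tV}\le t^{-k}\int e^{-V}$. Jensen's inequality gives $(1-t)\mathbb EV\le\log\mathbb Ee^{(1-t)V}\le-k\log t$. Let $t\uparrow1$.

(ii) The function $\Psi(t)=\mathbb P(Y\ge t)$ is log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave. Also $\mathbb P(\Psi(Y)\le s)\le s$ for $s\in[0,1]$. Hence $\log\Psi(\mathbb EY)\ge\mathbb E\log\Psi(Y)\ge-1$. The expectation in (ii) is therefore at most $1-e^{-1}+e^{-2}<e^{-1/4}$. □

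We use the potential $\mathcal D=(U-W)/T$, where

$$U=T\log\Big[\frac1{\operatorname{vol}\mathbb B}\int_{\mathbb B}e^{\hat\psi(z,p)/T}dp\Big],\qquad W=\max_{p\in\mathbb B}\Big\{\sum_iw_i(p)-\langle p,b\rangle\Big\}.$$

Note that $u\mapsto v_i(u)+\langle p,A_iu\rangle$ is 1-strongly convex on $\mathbb U_i$, with minimum $\check\psi_i(p)$.

*Step 1: two estimates valid at every $z$.* Lemma A.1(i) gives

$$\mathbb E_{\mathsf P}\hat\psi\ge\hat\nu-mT\ge\hat\nu-(r-N)T.\tag{3}$$

Let $\xi_i(u)$ attain $v_i(u)$, and put $\bar\xi_i=\mathbb E_{\mathsf P_i}\xi_i$. Then $A\bar\xi=A\bar u$. Set

$$Z=\sum_i\mathbb E_{\mathsf P_i}v_i+R\|A\bar u-b\|.$$

The function maximized by $q$ has gradient $A\bar u-b\in\operatorname{range}A$ at $q$. Hence $\langle q,A\bar u-b\rangle=R\|A\bar u-b\|$. It follows that

$$\check\nu+\tfrac12\|\bar\xi-\check x(z)\|^2\ \le\ Z\ \le\ \check\psi(z,q)+(r-N)T\ \le\ \check\nu+(r-N)T.\tag{4}$$

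The first inequality uses Jensen's inequality and strong convexity. The second is Lemma A.1(i), applied to each $\mathsf P_i$.

*Step 2: a query in the loop lowers $\mathcal D$ by at least $1/4$.* By (3), (4) and $E>\delta=2rT$,

$$\sum_i\omega_i=\mathbb E_{\mathsf P}\hat\psi-\sum_i\mathbb E_{\mathsf P_i}v_i-\langle\bar p,A\bar u-b\rangle\ge\mathbb E_{\mathsf P}\hat\psi-Z\ge E-2(r-N)T>2NT.$$

So the selected block has $\omega_i>2T$. Let $y$ be the returned point and put $a=\psi_i(\bar p)$. The updated models satisfy

$$\hat\psi_i^+(p)\le\min\{\hat\psi_i(p),\ a+\langle p-\bar p,A_iy\rangle\},\qquad v_i^+(u)\ge\max\{v_i(u),\ a-\langle\bar p,A_iu\rangle\}.$$

The first bound comes from evaluating at $y$. For the second, the new affine minorant plus $\frac12\|x-z_i\|^2+\langle\bar p,A_ix\rangle$ is minimized at $y$, with value $a$.

The functions

$$Y_1(p)=\hat\psi_i(p)-a-\langle p-\bar p,A_iy\rangle,\qquad Y_2(u)=a-\langle\bar p,A_iu\rangle-v_i(u)$$

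are concave, and $\mathbb E_{\mathsf P}Y_1+\mathbb E_{\mathsf P_i}Y_2=\omega_i>2T$. Bounding $W^+$ below by its objective at the old $q$, we get

$$\mathcal D^+-\mathcal D\le\log\mathbb E_{\mathsf P}e^{-\max\{Y_1,0\}/T}+\log\mathbb E_{\mathsf P_i}e^{-\max\{Y_2,0\}/T}.$$

Both terms are nonpositive. By Lemma A.1(ii), one of them is at most $-1/4$.

*Step 3: a move of length $s$ raises $\mathcal D$ by at most $5r(1+s^2/\delta)$.* Keep the models fixed and vary $z$. Differentiating the Moreau envelopes gives

$$\nabla_z(U-\hat\nu)=\hat x(z)-\mathbb E_{\mathsf P}\hat x(z,p).$$

By Lemma 3.1 and (3), its squared norm is at most $2\mathbb E_{\mathsf P}(\hat\nu-\hat\psi)\le\delta$.

Similarly, $\nabla_{z_i}v_i(u)=z_i-\xi_i(u)$, so $\nabla_{z_i}w_i(q)=z_i-\bar\xi_i$. Differentiation under the integral is valid because $\check h_i$ is Lipschitz, so $\xi_i$ grows at most linearly and the integrand has Gaussian decay. By (4), $\|\bar\xi-\check x(z)\|\le\sqrt\delta$ for every maximizer $q$. Danskin's theorem then bounds the derivative of $W-\check\nu$ in every unit direction by $\sqrt\delta$.

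Consequently $U-W-E$ is $2\sqrt\delta$-Lipschitz in $z$. Before the move $E\le\delta$, so by Lemma 3.1 the move raises $E$ by at most $\sqrt{2\delta}\,s+s^2/2$. Thus $\mathcal D$ rises by at most

$$2r\Big(\frac{(2+\sqrt2)s}{\sqrt\delta}+\frac{s^2}{2\delta}\Big)\le5r\Big(1+\frac{s^2}\delta\Big).$$

*Step 4: a refinement raises $\mathcal D$ by at most $4r$.* Let primes refer to $T'=T/2$. Bound one factor of each squared integrand by its maximum. This gives

$$\frac{U'}{T'}\le\frac{U+\hat\nu}T,\qquad\frac{w_i'(q)}{T'}\ge\frac{w_i(q)+\check\psi_i(q)}T-\frac{r_i}2\log2.$$

Therefore $\mathcal D'\le\mathcal D+(\hat\nu-\check\psi(z,q))/T+r$. By (4) and $E\le2rT$, this is at most $\mathcal D+4r$.

*Step 5: the initial potential is at most $2r$.* After the first $N$ queries, $\hat\psi-\check\psi=\frac12\|A^\top p\|^2$, so $E\le\delta_0$. Clearly $U\le\hat\nu$. Strong convexity and the Gaussian normalization give $w_i\ge\check\psi_i$, so $W\ge\check\nu$. Hence $\mathcal D\le E/T\le2r$.

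*Step 6: a lower bound on the potential.* Since $\hat\psi\ge\psi$, inequality (2) gives

$$U\ge\nu-\delta-mT\log(\delta_0/\delta).$$

The map $I-\operatorname{prox}_{h_i}$ is nonexpansive. So any two stored slopes of a block differ by at most

$$S=\sum_j\|z^{(j)}-z^{(j-1)}\|+2R\|A\|\le(Q+2)\sqrt{\delta_0}.$$

The same holds for any two subgradients of $\check h_i$. Shifting the minimizer that defines $\check\psi_i(p)$ by $u\in\mathbb U_i$ therefore raises its objective by at most $S\|u\|+\frac12\|u\|^2$.

Put $\theta=(1+S/\sqrt T)^{-1}$ and substitute $u=\theta\sqrt T\zeta$. With $\zeta$ standard Gaussian on $\mathbb U_i$,

$$e^{-(w_i(p)-\check\psi_i(p))/T}\ge(2\pi T)^{-r_i/2}\int e^{-(S\|u\|+\|u\|^2/2)/T}du\ge\theta^{r_i}\mathbb Ee^{-\|\zeta\|}\ge(\theta/e)^{r_i}.$$

Since $\check\nu\le\nu$, we obtain $W\le\nu+rT\log(e/\theta)$. Using $\delta_0/\delta\le2^Q$, we conclude that at all times

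$$\mathcal D\ge-3r-r\log(\delta_0/\delta)-r\log(1+S/\sqrt T)\ge-O(r(Q+\log r)).$$

By Steps 3–5, the initial value and all increases total at most $5rQ$. Step 2 now bounds the number of queries by $N+O(r(Q+\log r))$. □

### A.5 Proofs of Theorem 4.1 and Corollary 4.1

Suppose that $z^k$ has been formed, and let $p^*$ maximize $\psi(z^k,\cdot)$ on $\mathbb B$. By (1), the gradient at $p^*$ is $Ay^{k+1}-b$. Its norm is at most $\eta/2$ by Lemma 3.2, whose proof uses only the answers at $z^0,\dots,z^{k-1}$. Smoothness gives

$$G(z^k,p)\le R\eta+2R^2\|A\|^2\le\delta_0\qquad(p\in\mathbb B).$$

By induction, the requests are admissible and each is answered after finitely many calls.

Every nonfinal iteration has $\|x^{k+1}-x^k\|>10\tau$. By Lemma 3.2, the last index $k$ is at most $15\Delta/(100\tau^2)\le87\Delta/\varepsilon^2$. This gives the gradient count.

The output $x$ and the point $x^{k+1}$ are both within $\tau$ of $y^{k+1}$, so $\|x-x^k\|\le12\tau$. By Proposition 3.1, the two residuals are at most $24\tau=\varepsilon$ and $\eta/2+\eta/2$.

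It remains to bound $Q$. Since $\|z^{j+1}-z^j\|\le2\|x^{j+1}-x^j\|$, the moves contribute $O(1+\Delta/\varepsilon^2)$. The refinements start from $\delta_0\le4\bar\Delta(1+4\bar\Delta\|A\|^2/\eta^2)$ and end at an accuracy of at least $\min\{\delta_*,\eta^2/(16\|A\|^2)\}$. So there are $O(\ell)$ of them, and $Q=O(\Delta/\varepsilon^2+\ell)$. Outside the tracker, N-DT makes $N(k+2)$ proximal calls. Lemmas 3.3 and 3.4 complete the proof of the theorem.

For the corollary, runs $0,\dots,j$ cost $O(4^j)$ calls in total and end with residual $O(2^{-j})$. The claim on cluster points holds because $\partial h$ has a closed graph. □

### A.6 Proof of Theorem 4.2

Part (a) joins a chain of stages, in the spirit of Carmon et al. (2020), with the adversary of Nemirovski & Yudin (1983) that reveals one sign per query on a cube. Every stage reuses the same constraints with new signs.

*Step 1: one block of rank $n\ge0$.* The variables are $(x,u)\in\mathbb R^D\times\mathbb R^n$, with $D=2K(n+1)+2$. The constraint is $u=0$. Put $\beta=1/(20\sqrt{n+1})$ and $\mu=\beta^2/4$.

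Take orthonormal vectors $e_1,\dots,e_{K+1}$ and $o_{t,j}$ ($1\le t\le K$, $1\le j\le n$) in $\mathbb R^D$. For each stage $t$, let $\sigma_{t,1},\dots,\sigma_{t,n}\in\mathbb R^n$ be signed coordinate vectors with distinct supports, and let $\sigma_{t,0}=\sigma_{t,n+1}=0$. Stage $t$ has the vertices

$$a_{t,0}=0,\qquad a_{t,j}=e_t+2\beta\sum_{l<j}o_{t,l}+\beta o_{t,j}\quad(1\le j\le n),$$
$$a_{t,n+1}=e_t+5e_{t+1}+2\beta\sum_{l\le n}o_{t,l}.$$

We call vertices $1,\dots,n$ *decoys*.

Let each $\lambda_t$ range over the probability vectors on $\{0,\dots,n+1\}$, and put $s(\lambda)=\sum_{t,j}\lambda_{t,j}\sigma_{t,j}\in[-K,K]^n$. For $\|u\|_\infty\le\mu(K+1)$ define

$$h(x,u)=\min\Big\{2\sum_t(1-\lambda_{t,0})+\|u/\mu-s(\lambda)\|_1:\ \sum_{t,j}\lambda_{t,j}a_{t,j}=x\Big\},$$

and put $h=+\infty$ elsewhere. This is a finite convex piecewise affine function plus the indicator of a polytope.

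Let $f(x,u)=-\frac12\|x\|^2-5\langle e_1,x\rangle$. On the domain of $h$ we have $\|x\|^2\le1+37K$ and $\langle e_1,x\rangle\le1$. So $f+h\ge-24K$, and $f+h$ vanishes at the origin.

We next describe $\partial h$. Given $(w,w')\in\mathbb R^D\times\mathbb R^n$, let $p$ be the projection of $\mu w'$ onto $[-1,1]^n$. For fixed $\lambda$, the maximum of $\langle w',u\rangle-\|u/\mu-s(\lambda)\|_1$ over the box is $\langle p,s(\lambda)\rangle$ plus a term independent of $\lambda$. Thus $(w,w')\in\partial h(x,u)$ exactly when some $\lambda$ representing $x$ satisfies the following two conditions.

**(C1)** Each $\lambda_t$ is supported on the maximizers of the *gains*
$$\Gamma_{t,0}=0,\qquad\Gamma_{t,j}=\langle w,a_{t,j}\rangle+\langle p,\sigma_{t,j}\rangle-2\quad(j\ge1).$$

**(C2)** The number $u_l/\mu$ equals $s_l(\lambda)$ if $|\mu w'_l|<1$, equals $(K+1)p_l$ if $|\mu w'_l|>1$, and lies between these two values if $|\mu w'_l|=1$.

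Such a $\lambda$ attains $h(x,u)$. By (C2), $p_l=\operatorname{sign}(u_l/\mu-s_l(\lambda))$ whenever this difference is nonzero.

*Step 2: nearly stationary points reach the last stage.* We claim that

$$(w,w')\in\partial h(x,u),\quad\|w-x-5e_1\|\le0.1,\quad\|u\|_1\le\mu/2\quad\Longrightarrow\quad\langle x,e_{K+1}\rangle=5.\tag{5}$$

Put $\theta_t=\lambda_{t,n+1}$, $\theta_0=1$, $\lambda_{K+1,0}=1$ and $w_t=\langle w,e_t\rangle$. Then

$$|w_t-5\theta_{t-1}-(1-\lambda_{t,0})|\le0.1\qquad(1\le t\le K+1).$$

In the span of $o_{t,1},\dots,o_{t,n}$, every vertex has a component of norm at most $0.1$, and $w$ has one of norm at most $0.2$. So, up to an error of $0.02$, the decoys have gains $w_t+\langle p,\sigma_{t,j}\rangle-2$, and the last vertex has gain $w_t+5w_{t+1}-2$.

Suppose that some $\theta_t<1$, and take the first such $t$. Then $w_t\ge4.9$ and $w_{t+1}\ge-0.1$, so $\Gamma_{t,n+1}>0$ and $\lambda_{t,0}=0$. Hence some decoy has positive weight. Comparing its gain with $\Gamma_{t,n+1}$ gives $5w_{t+1}\le1.04$. It follows that $\theta_t<0.1$, so the decoys of stage $t$ have total weight above $0.9$.

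Now let $t<t'\le K$ satisfy $w_{t'}\le1/2$. The decoys of stage $t'$ then have negative gain, and hence zero weight. Also $\lambda_{t',0}\ge0.4$, so $\Gamma_{t',n+1}\le0$. This gives $5w_{t'+1}\le2.12$, and so $w_{t'+1}\le1/2$. By induction from $t'=t+1$, no later stage uses decoys. Earlier stages do not use them either.

Thus $s(\lambda)=\sum_j\lambda_{t,j}\sigma_{t,j}$. Since $\|u/\mu\|_1\le1/2$, some decoy of positive weight satisfies $\langle u/\mu,\sigma_{t,j}\rangle<\lambda_{t,j}$. By (C2), $\langle p,\sigma_{t,j}\rangle=-1$. Its gain is then at most $w_t-2.98$, whereas $\Gamma_{t,n+1}\ge w_t-2.52$. This contradicts (C1) and proves (5).

*Step 3: each call reveals one vertex.* Only $e_1$ is fixed in advance, which determines $f$. Order the $K(n+1)$ nonzero vertices lexicographically. Let $h^{(k)}$ be defined like $h$, using the zero vertices and the first $k$ others. Conditions (C1) and (C2), restricted to these vertices, describe $\partial h^{(k)}$.

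Consider the $k$-th call $(v,\alpha)$, where $k\le K(n+1)$, and let $(t,j)$ be the $k$-th vertex. This vertex involves one new unit vector: $o_{t,j}$ if $j\le n$, and $e_{t+1}$ otherwise. Choose it orthogonal to all vectors chosen before and to the $x$-parts of the first $k$ queries.

If $j\le n$, we also choose a sign. Compute $y^\circ=\operatorname{prox}_{\alpha h^{(k-1)}}(v)$, and let $p^\circ$ correspond to the subgradient $(v-y^\circ)/\alpha$. Among the signed coordinate vectors whose support is unused in stage $t$, let $\sigma_{t,j}$ maximize $\langle p^\circ,\cdot\rangle$.

Answer the call with $y=\operatorname{prox}_{\alpha h^{(k)}}(v)$ and $h^{(k)}(y)$. We check that this answer is also correct for the final $h$.

Put $(w,w')=(v-y)/\alpha$. Take weights satisfying (C1) and (C2) for $h^{(k)}$, and let $\gamma$ be the weight of the new vertex. It suffices to show that no later vertex raises the maximal gain of its stage. The vector $w$ is orthogonal to every unit vector chosen later. Its inner product with the new one is $-\beta\gamma/\alpha$ if $j\le n$, and $-5\gamma/\alpha$ otherwise. Hence all nonzero vertices of later stages have gain at most $-1$.

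For a vertex $j'>j$ of the same stage, the choice of $\sigma_{t,j}$ gives

$$\Gamma_{t,j'}-\Gamma_{t,j}=-\frac{\beta^2\gamma}\alpha+\langle p,\sigma_{t,j'}-\sigma_{t,j}\rangle\le-\frac{\beta^2\gamma}\alpha+2\|p-p^\circ\|.\tag{6}$$

To bound the last term, transfer the weight $\gamma$ to a vertex of largest gain among $(t,0),\dots,(t,j-1)$. Then restore (C2), changing each $u_l/\mu$ by no more than $s_l(\lambda)$ has changed. This produces a point $\tilde y$ with $\|\tilde y-y\|\le2\gamma$ and $(w,w')\in\partial h^{(k-1)}(\tilde y)$.

Monotonicity of $\partial h^{(k-1)}$ gives $\langle\tilde y-y^\circ,y^\circ-y\rangle\ge0$. Therefore $\|y-y^\circ\|\le\|\tilde y-y\|\le2\gamma$, and so $\|p-p^\circ\|\le2\mu\gamma/\alpha$. Since $4\mu=\beta^2$, the right side of (6) is nonpositive, as required.

If the algorithm stops after fewer than $K(n+1)$ calls, complete the construction with unit vectors orthogonal to all queries and to the output. The output then has $\langle x,e_{K+1}\rangle=0$.

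*Step 4: all blocks.* Run this adversary in each block, with $n=r_i$ and the corresponding parameter $\mu_i$. Rescale block $i$ to $c_i^2f(\cdot/c_i)$ and $c_i^2h(\cdot/c_i)$, where $c_i=20\varepsilon\sqrt{(1+r_i)/r}$. The gradient remains 1-Lipschitz, and the total gap is at most $9600K\varepsilon^2$.

Let $b=0$, and let $A$ map a point to $160r^{3/2}(\eta/\varepsilon)(u_1,\dots,u_N)$. An $\eta$-feasible point satisfies

$$\|u_i/c_i\|_1\le\frac1{3200r}\le\frac{\mu_i}2\qquad\text{for every }i.$$

Suppose that the algorithm makes at most $Kr/2$ proximal calls. The blocks that receive fewer than $K(1+r_i)$ calls then have $\sum(1+r_i)\ge r/2$. If the output lies in $\mathbb X$ and is $\eta$-feasible, (5) shows that the $x$-part of its stationarity residual exceeds $0.1c_i$ in each of these blocks. Multipliers do not affect the $x$-parts. The squared residual is thus greater than $2\varepsilon^2$, which proves (a).

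*Step 5: part (b).* We use the following result of Carmon et al. (2020, Section 4). There is a universal constant $C_0$ such that, for every $K\ge1$ and $\vartheta\in(0,1)$, some distribution over functions $\phi$ on a Euclidean space has these two properties:

- Each $\phi$ has a $C_0$-Lipschitz gradient, and $\phi(0)-\inf\phi\le12K$.
- For any randomized algorithm with access to the derivatives of $\phi$, with probability at least $1-\vartheta$ its first $K$ query points all satisfy $\|\nabla\phi\|>1/2$.

Take $N$ independent copies with $\vartheta=1/(4N)$. Put $c=4C_0\varepsilon/\sqrt N$ and

$$f(x)=\frac{c^2}{C_0}\sum_i\phi_i(x_i/c),\qquad g=0,$$

with $\mathbb X$ the whole space. Append to block $i$ a further $r_i$ variables on which $f$ does not depend, and constrain them to zero by the matrix of Step 4. The gap is at most $192C_0K\varepsilon^2$.

With at most $KN/2$ gradient calls, at least $N/2$ blocks receive fewer than $K$ calls. Count the output as one more query. Apply the cited result to each block, treating the other copies as internal randomness. By a union bound, with probability at least $3/4$ every such block has gradient norm above $2\varepsilon/\sqrt N$ at the output. The squared residual then exceeds $2\varepsilon^2$. Averaging over the distribution yields a fixed instance with this failure probability. □
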